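# A SHORT PROOF OF THE OPTIMALITY OF REGULAR MIXING FOR TWO-STATE MDP CONTROL

Claude

*Autonomous unpublished manuscript*

In this article we consider average-reward Markov decision processes (MDP) with two states and two admissible decision rules, both having a transition matrix with determinant in $[0,1)$. Van der Laan proved that if the associated full observation MDP has an optimal threshold policy, and a commutation inequality holds, then this policy eventually applies the two rules in a regular order, and that this order is an optimal way to mix them. We give a short self-contained proof, built on one telescoping identity, which does not need the commutation inequality. A separate convexity argument shows that, for the same class of matrices, an optimal regular order exists even without the threshold assumption. It also confirms van der Laan's conjecture on a machine repair problem.

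## 1. INTRODUCTION

Suppose that the controller of an MDP has two decision rules $d^1,d^2$ and must settle in advance, possibly at random, which one is used at each epoch. Such a schedule is called a $\mathcal D$ mixing policy, where $\mathcal D=\{d^1,d^2\}$. We write 1 for $d^1$ and 0 for $d^2$, so that a deterministic schedule is a sequence $U=(u_1,u_2,\dots)$ of zeros and ones. The following example from van der Laan [11] shows that the best schedule can be far from obvious.

**Example 1:** A machine is bad (state 1) or good (state 2), and is never inspected. Under $d^1$ it works: a good machine earns 1 and turns bad with probability 0.2, while a bad one earns nothing and stays bad. Under $d^2$ it is repaired: nothing is earned, a bad machine turns good with probability 0.3, and a good one stays good. Conjecture 34 of [11] asserts that repeating the cycle $(1,1,0,1,0,1,0,1,0)$ maximizes the long-run average reward.

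The ones in this cycle are spread as evenly as possible, in the following sense. Put $s_k(n)=u_k+\dots+u_{k+n-1}$.

**DEFINITION 2:** *The sequence $U$ is regular of density $\theta\in[0,1]$ if $|s_k(n)-n\theta|<1$ for all $k,n\ge1$. It is eventually regular if deleting finitely many initial terms makes it regular.*

The main result of [11], Theorem 32, derives the optimality of a regular sequence from a threshold condition. Its proof uses discounted optimal policies and the average cost optimality equation, a case analysis of threshold conventions, a forbidden-subword criterion for balanced sequences [9], and the Morse–Hedlund classification of such sequences [10]. Our proof uses none of these. Its center is identity (4), which expresses $u_k-u_l$ as a change in the order of two points of a trajectory. Summing it compares any two blocks of $U$, and counting one block in two ways then gives regularity.

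Several ingredients have earlier sources. The trapping interval and the reversal of order in our Step 1 occur in the proof of Theorem 27 of [11]. They reflect the classical view of a threshold map as an order-preserving circle map, for which we refer to Keener [7], Gambaudo, Lanford, and Tresser [3], and the survey [4]. Dance and Silander [2] relate threshold policies to mechanical words, and Li [8] uses contraction to compare the action counts of two threshold trajectories in a search problem. Step 3 proves directly a fact due to Morse and Hedlund, through an inequality that can be found in [9, Sect. 2.1]. Finally, the principle that evenly spread sequences minimize convex costs is known from Hubbard [6], Hajek [5], and [1]. What we add to it is an expansion of the reward to which it applies.

The article is arranged as follows. Section 2 sets up the model, and Section 3 completes the proof of the main theorem. Section 4, which is not needed for that proof, removes the threshold condition from the existence statement and solves Example 1.

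## 2. THE ASSOCIATED MDP

The state space is $\{1,2\}$, the rewards are arbitrary, and $d^1,d^2$ have transition matrices

$$P_1=\begin{pmatrix}a&1-a\\1-b&b\end{pmatrix},\qquad P_2=\begin{pmatrix}c&1-c\\1-d&d\end{pmatrix}.$$

As in [11, Thm. 32], we assume the following throughout.

**Condition 3:** *The determinants $\lambda_1=a+b-1$ and $\lambda_0=c+d-1$ lie in $[0,1)$.*

Put $\lambda=\max(\lambda_0,\lambda_1)$ and $I=[0,1]$. If $x\in I$ is the current probability of state 2, then symbol $i$ yields an expected reward $r_i(x)$ that is affine in $x$, and changes $x$ into $f_i(x)$, where

$$f_1(x)=\lambda_1x+1-a,\qquad f_0(x)=\lambda_0x+1-c.$$

The associated full observation MDP has state space $I$, actions 0 and 1, rewards $r_i$, and deterministic transitions $f_i$. For a sequence $U$ and an initial point $x_1$, put

$$x_{t+1}=f_{u_t}(x_t),\qquad R_N(U)=\frac1N\sum_{t=1}^N r_{u_t}(x_t).$$

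The performance of a mixing policy is $\liminf_N\mathbb E R_N(U)$, written $g(U)$ if $U$ is deterministic. Every mixing policy is also a policy for the associated MDP, with the same performance.

**LEMMA 4:** *The performance of a mixing policy does not depend on $x_1$. Moreover, $g(U)=g(U')$ for every suffix $U'$ of $U$.*

PROOF: Two trajectories driven by the same $U$ are within $\lambda^{t-1}$ of each other at time $t$. Their total rewards therefore differ by an amount bounded uniformly in $N$ and $U$. Passing to a suffix only removes finitely many rewards and changes the initial point. ■

A stationary deterministic policy for the associated MDP is a map $\chi:I\to\{0,1\}$. In [11], it is said to have threshold structure if it uses one of the rules exactly when the probability of one of the states is below a given level, strictly or not. Since the two probabilities add up to 1, each of these variants makes $\chi$ monotone. Hence Condition 30 of [11] takes the following form.

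**Condition 5:** *The associated MDP has an optimal stationary deterministic policy $\chi$ that is monotone.*

## 3. OPTIMALITY OF A REGULAR SEQUENCE UNDER THE THRESHOLD CONDITION

We first prove the key result, which concerns the dynamics only.

**THEOREM 6:** *Let $\chi:I\to\{0,1\}$ be nondecreasing, and let $f_0,f_1:I\to I$ satisfy*

$$0\le f_i(y)-f_i(x)\le y-x\qquad\text{for }x\le y. \tag{1}$$

*Starting from any $x_1\in I$, define $u_t=\chi(x_t)$ and $x_{t+1}=f_{u_t}(x_t)$. Then $U$ is eventually regular.*

PROOF: We may delete initial terms and renumber whenever we wish. Constant sequences are regular, so assume that both symbols occur infinitely often. Let $\tau\in I$ be the point where $\chi$ jumps.

*Step 1: Different symbols reverse the order.* If $u_t=0$, then $x_{t+1}>x_t$. Otherwise $f_0$ would map $[0,x_t]$ into itself, and $U$ would end in zeros. Likewise, $u_t=1$ implies $x_{t+1}<x_t$.

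A run of zeros that follows a one starts at a point $\ge f_1(\tau)$ and moves up. A run of ones that follows a zero starts at a point $\le f_0(\tau)$ and moves down. So, once the first run is deleted, $u_k=0$ and $u_l=1$ imply

$$f_1(\tau)\le x_k\le\tau\le x_l\le f_0(\tau). \tag{2}$$

By (1) and (2), we then have

$$x_{k+1}\ \ge\ f_0(\tau)-(\tau-x_k)\ \ge\ f_0(\tau)+f_1(\tau)-\tau\ \ge\ f_1(\tau)+(x_l-\tau)\ \ge\ x_{l+1}. \tag{3}$$

*Step 2: A telescoping identity.* As $x_{t+1}$ is a function of $x_t$, the points $x_t$ are either all distinct or eventually periodic. In the second case, delete the terms before the cycle. In both cases, $x_k\ne x_l$ now implies $x_{k+1}\ne x_{l+1}$.

It follows that the order of $x_k,x_l$ is preserved at the next step if $u_k=u_l$, and by (3) it is strictly reversed if $u_k\ne u_l$. In the latter case the smaller point carries the symbol 0. Writing $[\,\cdot\,]$ for the indicator of a statement, we obtain

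$$u_k-u_l=[x_{k+1}<x_{l+1}]-[x_k<x_l]\qquad\text{for all }k,l. \tag{4}$$

Summing (4) over $n$ consecutive steps gives

$$s_k(n)-s_l(n)=[x_{k+n}<x_{l+n}]-[x_k<x_l]\in\{-1,0,1\}. \tag{5}$$

*Step 3: Counting a block in two ways.* Cut the block of length $mn$ starting at $k$ into $m$ blocks of length $n$. The first contains $s_k(n)$ ones, and by (5) each of the others contains at least $s_k(n)-1$. Cutting it instead into $n$ blocks of length $m$, we find at most $s_l(m)+1$ ones in each. Thus $m(s_k(n)-1)<s_k(mn)\le n(s_l(m)+1)$, and so

$$\frac{s_k(n)-1}{n}<\frac{s_l(m)+1}{m}\qquad\text{for all }k,l,m,n. \tag{6}$$

Let $\theta$ be the supremum of the left side. Then every deviation $s_k(n)-n\theta$ lies in $[-1,1]$, which also shows that $\theta\in[0,1]$. The deviations $+1$ and $-1$ cannot both occur, for then both sides of (6) could be made equal to $\theta$.

The deviations are the differences $D_{k+n-1}-D_{k-1}$, where $D_t=s_1(t)-t\theta$ and $D_0=0$. Hence all $D_t$ lie in a closed interval of length 1. If both endpoints were visited infinitely often, then both $+1$ and $-1$ would occur. So one endpoint is avoided from some time on, and the corresponding suffix of $U$ is regular. ■

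**Remark 7:** The upper bound in (1) was used only in (3). If instead $f_0(f_1(\tau))\ge f_1(f_0(\tau))$, then (2) and monotonicity give $x_{k+1}\ge f_0(f_1(\tau))\ge f_1(f_0(\tau))\ge x_{l+1}$. Thus the same proof also yields Theorem 27 of [11], on arbitrary nondecreasing maps satisfying the commutation inequality.

The main theorem now follows at once.

**THEOREM 8:** *Suppose that Conditions 3 and 5 hold. Let $\chi$ be any optimal monotone policy, and let $U$ be the sequence of actions it takes from any initial point. Then there is an $n$ such that, for every $t\ge n$, the sequence $(u_t,u_{t+1},\dots)$ is regular and is an optimal $\mathcal D$ mixing policy for every initial distribution.*

PROOF: Exchanging the names of the two symbols preserves regularity, with $\theta$ replaced by $1-\theta$. So we may take $\chi$ nondecreasing. Condition 3 gives (1), and by Theorem 6 all sufficiently late suffixes of $U$ are regular.

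From the given initial point, $\chi$ earns $g(U)$. Since $\chi$ is optimal, no mixing policy earns more. By Lemma 4, this is true from every initial point, and every suffix of $U$ also earns $g(U)$. ■

Theorem 8 contains all of Theorem 32 of [11], whose remaining assertion, that an optimal threshold policy exists, is the threshold condition itself. The commutation inequality assumed there has not been used.

## 4. OPTIMIZATION WITHOUT THE THRESHOLD CONDITION

For $\theta\in[0,1]$, let $V^\theta$ be the sequence with terms $\lceil t\theta\rceil-\lceil(t-1)\theta\rceil$. Its block sums telescope, so it is regular of density $\theta$. Put $h(\theta)=g(V^\theta)$.

**THEOREM 9:** *Under Condition 3 alone, $h$ is continuous. If $\theta^*$ maximizes $h$, then $V^{\theta^*}$ is an optimal $\mathcal D$ mixing policy.*

PROOF: It suffices to prove that $h$ is continuous and that

$$\limsup_{N\to\infty}\ \sup_U R_N(U)\le\sup_\theta h(\theta), \tag{7}$$

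since this bound covers randomized policies as well. All error terms below are uniform in $U$.

First suppose that $\lambda_0\ne\lambda_1$. Let $\xi\in\mathbb R$ be the point where the lines $f_0$ and $f_1$ meet, and put $e=f_0(\xi)-\xi$ and $y_t=x_t-\xi$. Then $y_{t+1}=\lambda_{u_t}y_t+e$.

For $s=0,\dots,n$, define $\varphi_n(s)=\lambda_0^{n-s}\lambda_1^s$, with $0^0=1$, and interpolate linearly between integers. The function $\varphi_n$ is convex, because its second differences are $\lambda_0^{n-s-2}\lambda_1^s(\lambda_1-\lambda_0)^2$. Its values and slopes are at most $\lambda^n$ in absolute value. Unrolling the recursion gives

$$y_{t+1}=e+e\sum_{n=1}^{t-1}\varphi_n\big(s_{t-n+1}(n)\big)+O(\lambda^t). \tag{8}$$

Write $r_i(\xi+y)=p_i+\sigma_iy$, and choose $A,B$ with $\sigma_i=A+B\lambda_i$ for $i=0,1$. Then

$$r_{u_t}(x_t)=p_{u_t}+Ay_t+B(y_{t+1}-e).$$

Average this over $t\le N$ and insert (8). With $\theta_N=s_1(N)/N$, we get

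$$R_N(U)=\alpha+\beta\theta_N+\gamma\sum_{n\ge1}\Phi_n+O(1/N),\qquad \Phi_n=\frac1N\sum_{k=1}^N\varphi_n(s_k(n)), \tag{9}$$

where $\alpha=p_0+Ae$, $\beta=p_1-p_0$, and $\gamma=(A+B)e$. Here at most $n$ boundary terms, each at most $\lambda^n$, have been added to the sum defining $\Phi_n$.

Let $m_n$ be the mean of $s_1(n),\dots,s_N(n)$. By convexity,

$$\varphi_n(m_n)\le\Phi_n\le\Big(1-\frac{m_n}{n}\Big)\varphi_n(0)+\frac{m_n}{n}\varphi_n(n). \tag{10}$$

Since $Nm_n=\sum_{j=1}^n s_j(N)$, we have $|m_n-n\theta_N|\le n^2/N$. As $\sum n^2\lambda^n<\infty$, replacing $m_n$ by $n\theta_N$ in (10) causes a total error $O(1/N)$. Now define the continuous function

$$H(\theta)=\alpha+\beta\theta+\gamma\sum_{n\ge1}\varphi_n(n\theta). \tag{11}$$

From (9) and (10),

$$R_N(U)\le O(1/N)+\begin{cases}H(\theta_N)&\text{if }\gamma\le0,\\ (1-\theta_N)H(0)+\theta_NH(1)&\text{if }\gamma>0.\end{cases}$$

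If $U$ is regular of density $\theta$, then every $s_k(n)$ lies in $[\lfloor n\theta\rfloor,\lceil n\theta\rceil]$, where $\varphi_n$ is affine. The first inequality in (10) is then an equality, so $R_N(U)\to H(\theta)$. Hence $h=H$, and (7) follows.

If $\lambda_0=\lambda_1$, replace $f_1(x)$ by $(1-\varepsilon)f_1(x)+\varepsilon x$, with $0<\varepsilon<1$. The two slopes are then distinct and in $[0,1)$. Each $x_t$ moves by at most $\varepsilon/(1-\lambda)$, so $R_N(U)$ changes by $O(\varepsilon)$, uniformly in $N$ and $U$. Thus $h$ is a uniform limit of continuous functions, and (7) holds in the limit $\varepsilon\to0$. ■

Formula (11) is explicit enough to settle Conjecture 34 of [11].

**COROLLARY 10:** *In Example 1, repeating the cycle $(1,1,0,1,0,1,0,1,0)$ is an optimal $\mathcal D$ mixing policy.*

PROOF: The policy in question is $V^{5/9}$. We have $f_1(x)=0.8x$, $f_0(x)=0.7x+0.3$, $r_1(x)=x$, and $r_0(x)=0$. Hence $\xi=3$, $e=-0.6$, $A=-7$, and $B=10$, and

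$$h(\theta)=4.2+3\theta-1.8\sum_{n\ge1}\varphi_n(n\theta).$$

This function is concave. The slope of $\varphi_n$ on $[s,s+1]$ is $\varphi_n(s)/7$, so the one-sided derivatives of $h$ at $5/9$ are $h'_\pm=3-\frac9{35}T_\pm$, where

$$T_+=\sum_{n\ge1}n\,\varphi_n(\lfloor5n/9\rfloor),\qquad T_-=\sum_{n\ge1}n\,\varphi_n(\lceil5n/9\rceil-1).$$

Put $w_n=\varphi_n(\lfloor5n/9\rfloor)$. The values $w_1,\dots,w_9$ are exactly

$$0.7,\ \ 0.56,\ \ 0.392,\ \ 0.3136,\ \ 0.21952,\ \ 0.175616,\ \ 0.1229312,\ \ 0.09834496,\ \ 0.078675968,$$

and $w_{n+9}=\rho w_n$ with $\rho=w_9$. Moreover,

$$K_0:=\sum_{n=1}^9w_n=2.660688128,\qquad K_1:=\sum_{n=1}^9nw_n=8.757057792.$$

The series for $T_-$ differs from that for $T_+$ only at multiples of 9, where its terms carry an extra factor $7/8$. Summing gives

$$T_+=\frac{K_1}{1-\rho}+\frac{9\rho K_0}{(1-\rho)^2}=11.724\ldots,\qquad T_-=T_+-\frac{9\rho}{8(1-\rho)^2}=11.620\ldots.$$

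Thus $T_-<35/3<T_+$, that is, $h'_->0>h'_+$. By concavity $5/9$ maximizes $h$, and Theorem 9 applies. ■

## 5. CONCLUDING REMARKS

The two arguments answer different questions. Theorem 6 describes the trajectory of any threshold policy and gives the full statement of van der Laan's theorem. Theorem 9 shows that an optimal regular sequence exists whether or not Condition 5 holds, but it does not establish that condition. Both arguments depend on the state of the associated MDP being one-dimensional and on the slopes being nonnegative. We make no claim for negative determinants or for more than two states.
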